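# Representation Learning from Anonymous Pairwise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models of pairwise measurements are usually fitted by following each user through many comparisons. We study the semiparametric exponential family model of Chen et al. (2018) when users are anonymous, may appear only once, and may each have their own unknown base measure. We assume bounded preferences and bounded exponential moments. We prove that the pooled measurements rule out every smooth nonaffine deformation of the item representation if and only if the population satisfies a linear condition, which we call rigidity. For a common nondegenerate base measure and spanning preferences, rigidity can fail only in the Bradley-Terry-Luce model. There it holds exactly when the asymmetric part of the preference distribution spans the latent space.

For estimation, we fix the latent dimension and a rigid population that distinguishes different item positions, and take $d$ items spread over a convex body. A polynomial-time estimator recovers the items, up to an affine map, at the minimax rate $\sqrt{d/n}$ for $d\log d\lesssim n\le d^3$. The constants depend on the population. An oracle that sees every user's preferences and base measure has the same rate.

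## 1 Introduction

Pairwise measurements often come without a record of who made them. Public voting platforms, surveys and pooled preference datasets may retain only the two items and the response. The respondents nevertheless differ, both in what they value and in how they express it.

Chen et al. (2018) describe differences in taste by a low-rank score matrix, and let the responses follow a natural exponential family with an unknown base measure. Their contrastive estimator attains the rate $\sqrt{r\max\{d_1,d\}/n}$, up to a logarithm, for $d_1$ users, $d$ items and rank $r$. It needs the identities of the users, many measurements from each, and one base measure shared by all.

In this paper we remove these three requirements. Individual preferences are then out of reach, so our target is the representation of the items. It is not clear that even this can be learned. With binary responses, the data reveal only the table of pooled win rates, and no correlation between two answers of one person is ever observed.

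We show that this table generally suffices when the items are well spread. Averaging over users preserves one feature of the model: the law of a response depends on two items only through the difference of their representations. Our main theorem shows that this translation invariance fixes the linear structure of the latent space. It does so stably enough that anonymity does not affect the rate of convergence.

**Related Work:** Collaborative ranking methods estimate a vector for each identified user (Lu and Negahban, 2015; Park et al., 2015; Chen et al., 2018), so their sample size grows with the number of users. For directly observed entries, the item factor alone can be recovered from fewer data (Cai et al., 2021), and even from two entries per user (Cao et al., 2023). These methods multiply observations of the same user, which anonymous data do not permit. Work on limited queries per user, such as Canal et al. (2022), Wang et al. (2024) and Ge et al. (2026), takes the item features as known. Zhang et al. (2022) prove generic identifiability for mixtures of two ranking models. We allow an arbitrary mixing distribution.

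Without structure on the items, pooled comparisons do not even determine the ranking by average score (Siththaranjan et al., 2024; Gölz et al., 2025). Aiyer and Shao (2026) address this through repeated comparisons. We show that a low-dimensional, well-spread item set also removes the obstruction.

The closest geometric result is due to Whiteley et al. (2021). They show that geodesic distances in a spectral embedding recover latent positions up to a linear map when the kernel is positive definite and translation invariant. We borrow their plan of first embedding and then straightening. Their argument, like those of Arias-Castro et al. (2021) and Fefferman et al. (2025), uses measurements that express proximity. A centered win rate is an odd function of the difference and can vanish for distant items, so a different principle is needed. Ours adapts the first prolongation of a symmetry algebra (Kobayashi, 1972) and the classical compactness proof of Korn's inequality. The projection inequality of Johnson and Barron (2004) is a scalar relative of our Lemma B.3.

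**Main Contribution:** (i) We characterize identifiability from anonymous measurements, and evaluate the criterion for every common nondegenerate base measure. (ii) For well-spread items and a fixed rigid and separating population, we construct a polynomial-time estimator whose rate matches an oracle lower bound with no logarithmic loss. (iii) For such items and every bounded Bradley-Terry-Luce population, we recover the average scores at nearly this rate.

**Organization:** The model is described in §2 and the estimator in §3. The results are stated in §4, followed by a discussion in §5. Complete proofs are in §A and §B.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $D$ for the Jacobian. For an array indexed by items, or by ordered pairs of distinct items, $\|\cdot\|_d$ is the root mean square of its entries. A function of positions is identified with its array of values at the items. The open ball of radius $5/2$ in $\mathbb R^r$ is denoted by $\mathbb B$. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $d$.

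## 2 Background

Item $k\in[d]$ has an unknown representation $v_k\in\Omega$, where $\Omega$ is a convex body in the unit ball of $\mathbb R^r$. A user is a pair $(u,f)$, consisting of a preference vector $u\in\mathbb R^r$ and a base probability measure $f$ on $\mathbb R$. The population is an unknown distribution $\Pi$ of users.

Each of the $n$ measurements is generated independently. A user is drawn from $\Pi$, an ordered pair $k\ne\ell$ is drawn uniformly, and the response has law

$$
P_{\theta,f}(\mathrm dy)=\exp\{y\theta-b_f(\theta)\}f(\mathrm dy),\qquad \theta=\langle u,v_k-v_\ell\rangle. \tag{2.1}
$$

We observe only $(k,\ell,y)$. The model of Chen et al. (2018), with its user labels erased, is the case where $\Pi$ is uniform on $d_1$ users with the same $f$.

The pooled law at a difference $x$ is $\bar P_x=\int P_{\langle u,x\rangle,f}\,\mathrm d\Pi$. For a measurable summary $\tau:\mathbb R\to\mathbb R^K$ with $|\tau|\le1$, we call

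$$
\phi(x)=\int\tau\,\mathrm d\bar P_x \tag{2.2}
$$

a *link* of the population. The summary is chosen by the statistician, while the link is unknown. An invertible affine change of the items can be absorbed by the users, so we measure error by

$$
\operatorname{err}(\widehat V,V)=\min_{G\in\mathbb R^{r\times r},\,b\in\mathbb R^r}\Big(\frac1d\sum_{k=1}^d|G\widehat v_k+b-v_k|^2\Big)^{1/2}\le1 .
$$

**Bradley-Terry-Luce Model:** Here $f$ is uniform on two points, which we take to be $0$ and $1$. With $\tau(y)=2y-1$, the link is $\phi(x)=\mathbb E\tanh(\langle u,x\rangle/2)$.

**Paired Cardinal and Poisson Models:** Here $f$ is Gaussian or Poisson. It will be enough to record which of three disjoint intervals contains the response.

**Personal Rating Scales:** Each user reports a signed strength of preference and has a personal symmetric base measure. We may take $\tau(y)=\tanh|y|$.

## 3 Anonymous Representation Learning

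The estimator first finds curved coordinates for the items and then straightens them. It uses tuning constants $R,s,M,M',\eta$ and an accuracy exponent $A\ge1$.

Split the data into three parts of size $n'=\lfloor n/3\rfloor$. From part $i$, form

$$
\widehat T_i=\frac{d-1}{n'}\sum_{(k,\ell,y)}e_k\big(e_\ell\otimes\tau(y)\big)^\top\in\mathbb R^{d\times dK}.
$$

Write $F_{k\ell}=\phi(v_k-v_\ell)$. The matrix $T=\mathbb E\widehat T_i$ has blocks $F_{k\ell}^\top/d$ for $k\ne\ell$, and its diagonal blocks are zero.

**Spectral Chart:** Let $h^1,\dots,h^R$ be the top right singular vectors of $\widehat T_1$, scaled to length $\sqrt d$. Let $\widehat\xi_k$ be the projection of $\big((\widehat T_2h^i)_k\big)_{i\le R}$ onto the unit ball of $\mathbb R^R$.

Next regard $d\widehat T_3$ as an $\mathbb R^K$-valued array on pairs $k\neq\ell$. Let $\widehat F$ be its least squares fit by polynomials in $(\widehat\xi_k,\widehat\xi_\ell)$ of degree less than $\lfloor d^{1/(2R)}\rfloor$ in each coordinate.

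**Straightening:** Let $\mathcal C(M)$ be the set of pairs $\psi:\mathbb R^R\to\mathbb R^r$, $\chi:\mathbb R^r\to\mathbb R^K$ whose Sobolev $H^s$ norms are at most $M$. Define

$$
x_{k\ell}=\psi(\widehat\xi_k)-\psi(\widehat\xi_\ell),\qquad L(\psi,\chi)=\|\widehat F-\chi(x)\|_d . \tag{3.1}
$$

We initialize by minimizing $L$ over a finite $\eta$-net of $\mathcal C(M)$, taken in the uniform norm on the bounded sets of possible arguments. Its size does not depend on $n$ or $d$. Given an iterate $(\psi,\chi)$ with loss $L$, the next iterate solves

$$
\begin{aligned}
\min_{(\psi',\chi')\in\mathcal C(M')}\ &\big\|\widehat F-\chi'(x)-D\chi(x)(x'-x)\big\|_d\\
\text{subject to}\ \ &\|x'-x\|_d+\|\chi'(x)-\chi(x)\|_d\le L^{3/4},
\end{aligned} \tag{3.2}
$$

where $x'$ is built from $\psi'$. After $\lceil A\log_2d\rceil$ steps, we select the iterate $(\widehat\psi,\widehat\chi)$ with the smallest loss and return $\widehat v_k=\widehat\psi(\widehat\xi_k)$.

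Apart from the norm constraints, (3.2) involves only finitely many values of $\psi'$ and $\chi'$. By the representer theorem, it is a second-order cone program with $O(d^2)$ variables. Solving it to additive accuracy $d^{-A}$ suffices for our proof. For fixed tuning constants, the running time is therefore polynomial.

**Why Does It Work?** The chart satisfies $\widehat\xi_k\approx\xi(v_k)$ for an unknown smooth embedding $\xi$. A small loss thus means that $\rho=\psi\circ\xi$ nearly solves

$$
\chi\big(\rho(v)-\rho(w)\big)=\phi(v-w),\qquad v,w\in\Omega. \tag{3.3}
$$

This equation has $2r$ variables, while the unknown functions have only $r$. We will see that it has a nonaffine solution only if $\phi$ has a quadratic symmetry. In the absence of such a symmetry, approximate solutions are approximately affine. All preferences and base measures enter through $\phi$, and none is estimated separately.

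## 4 Main Results

We begin with a condition on the users.

**Assumption 4.1** (Boundedness). There are $\alpha,B_0>0$ such that every user satisfies $|u|\le\alpha$ and $\int e^{3\alpha|y|}f(\mathrm dy)\le B_0$.

Under this assumption every link is real analytic on $\mathbb B$. Indeed, $\int\tau e^{\theta y}\,\mathrm df$ and $\int e^{\theta y}\,\mathrm df$ are holomorphic and bounded by $B_0$ for $|\operatorname{Re}\theta|<3\alpha$. The latter is at least $1/B_0$ for real $\theta$ in this strip. Their ratio is therefore uniformly bounded on a fixed complex neighborhood of $[-5\alpha/2,5\alpha/2]$, and averaging over users preserves holomorphy.

**Definition 4.2.** A link $\phi$ is *rigid* if $Q=0$ is the only symmetric bilinear map $Q:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ satisfying

$$
D\phi(x)\,Q(x,e)=0\qquad\text{for all }x\in\mathbb B,\ e\in\mathbb R^r. \tag{4.1}
$$

It is *separating* if $\phi(v-\cdot)\not\equiv\phi(v'-\cdot)$ on $\Omega$ for all distinct $v,v'\in\Omega$. A population is rigid, or separating, if one of its links is.

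A rigid link has no invariant direction $c$, since $Q(x,e)=c\langle x,e\rangle$ would then satisfy (4.1). The converse fails for general analytic functions. The cubic $x_1x_4^2+x_2x_4x_5+x_3x_5^2$, a classical form with vanishing Hessian (Gordan and Noether, 1876), has no invariant direction. Yet it satisfies (4.1) with $Q(x,x)=(x_5^2,-2x_4x_5,x_4^2,0,0)$.

**Theorem 4.3** (Identifiability). Under Assumption 4.1, the following are equivalent.

1. The population is rigid.
2. Suppose that a $C^2$ map $\rho:\Omega\to\mathbb R^r$ with $\rho(\Omega)-\rho(\Omega)\subset\mathbb B$, and a population $\Pi'$ satisfying Assumption 4.1, give $\bar P'_{\rho(v)-\rho(w)}=\bar P_{v-w}$ for all $v,w\in\Omega$. Then $\rho$ is an invertible affine map.

*Proof.* See §B.1. $\square$

To evaluate the criterion, let $\Pi^{\rm odd}$ be half the difference between the laws of $u$ and $-u$. Write $|\Pi^{\rm odd}|$ for its total variation measure, and set

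$$
\Sigma=\mathbb E\,uu^\top,\qquad \Sigma_{\rm odd}=\int uu^\top\,\mathrm d|\Pi^{\rm odd}| .
$$

**Proposition 4.4.** Suppose that Assumption 4.1 holds.

(a) If the users share a nondegenerate base measure that is not uniform on two points, the population is rigid if and only if $\Sigma\succ0$.

(b) A Bradley-Terry-Luce population is rigid if and only if $\Sigma_{\rm odd}\succ0$.

(c) If each user has a symmetric base measure, the population is rigid whenever $\mathbb E[uu^\top\mathbb 1\{|y|\text{ is not }f\text{-a.s. constant}\}]\succ0$.

When the stated matrix is positive definite, the following summaries give a rigid and separating link. In (a) and (b), take any nonconstant $\tau$ if $f$ has two support points. Otherwise take the indicators of three disjoint bounded intervals of positive mass. In (c), take $\tau(y)=\tanh|y|$.

*Proof.* See §B.5. $\square$

For finitely many Bradley-Terry-Luce users, (b) says that the preferences must still span $\mathbb R^r$ after exactly opposite pairs are cancelled. The next condition concerns the items. We write $W_2$ for the quadratic Wasserstein distance.

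**Assumption 4.5** (Spread). Let $\mu$ be a fixed probability measure on $\Omega$ with a bounded density $p\ge c\operatorname{dist}(\cdot,\partial\Omega)^a$, where $a\ge0$. For fixed $B\ge1$ and $\gamma\in(0,1/2]$, there is a probability measure $\mu'$ such that

$$
\mu/B\le\mu'\le B\mu,\qquad W_2\Big(\frac1d\sum_{k=1}^d\delta_{v_k},\ \mu'\Big)\le Bd^{-\gamma}.
$$

Independent draws from $\mu$ satisfy this condition with probability tending to one if $\gamma<1/(r+4)$. This follows by comparing masses on a grid of mesh $d^{-1/(r+4)}$. The estimator is not given $\mu$ or $\Omega$.

**Theorem 4.6** (Rate of Convergence). Let $\phi$ be analytic on $\mathbb B$, rigid and separating. Let Assumption 4.5 hold, and fix $A\ge1$. Choose $R,s,M,M'$ sufficiently large and $\eta$ sufficiently small, in this order. Then there is $C$ such that, for $n\ge Cd\log d$,

$$
\mathbb E\operatorname{err}(\widehat V,V)\le C\varepsilon_n,\qquad 
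\varepsilon_n=\sqrt{\frac dn}+\frac{|\phi(0)|}d+d^{-A}. \tag{4.2}
$$

The tuning constants and $C$ can be chosen in terms of $\phi,\mu,B,\gamma,A$ alone.

*Proof Sketch.* Singular vectors of constant accuracy already give a smooth embedding of the items. Fresh data estimate this embedding, and then $F$, with error $O(\varepsilon_n)$. The main step is a linear stability bound for (3.3). After projecting out functions of $v-w$, the linearization has a spectral gap, and rigidity identifies its kernel with the affine maps. Interpolation transfers the bound to the finite item set and shows that (3.2) contracts the loss. The details are in §A. $\square$

The number of users does not appear in (4.2). The theorem also applies outside exponential families, since it uses only the stated properties of $\phi$. The first term of $\varepsilon_n$ dominates for $n\le d^3$. In the Bradley-Terry-Luce model $\phi(0)=0$, so it dominates for $n\le d^{2A+1}$. In these ranges the rate is optimal.

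**Theorem 4.7** (Oracle Lower Bound). Fix a population satisfying Assumption 4.1 and a measure $\mu$ as in Assumption 4.5. Let $\gamma\le1/(r+2)$, let $B$ and $d$ be sufficiently large, and let $n\ge d$. Every estimator has $\mathbb E\operatorname{err}(\widehat V,V)\ge c\sqrt{d/n}$ for some item set satisfying Assumption 4.5. This remains true if the pair $(u,f)$ behind each measurement is revealed.

*Proof.* See §B.6. $\square$

Finally, the average scores $\bar\theta_k=\langle\mathbb Eu,v_k\rangle$ can be recovered without an asymmetry condition.

**Corollary 4.8** (Average Scores). Consider any Bradley-Terry-Luce population under Assumptions 4.1 and 4.5, and let $r'=\operatorname{rank}\Sigma_{\rm odd}$. If $r'=0$, then $\bar\theta=0$. Otherwise, run the estimator with $\tau(y)=2y-1$ and latent dimension $r'$, and set $\widehat\theta_k=2D\widehat\chi(0)\widehat v_k$. For every $\zeta\in(0,1)$, suitable tuning constants and $n\ge Cd\log d$ give

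$$
\mathbb E\min_{b\in\mathbb R}\|\widehat\theta-\bar\theta-b\|_d\le C\big(\sqrt{d/n}+d^{-A}\big)^\zeta .
$$

*Proof.* See §B.7. $\square$

## 5 Conclusion

For well-spread items and a rigid and separating population, anonymous measurements recover the item representation at the oracle rate. Among common nondegenerate base measures, the Bradley-Terry-Luce model is the only one in which spanning preferences can cancel.

The results are theoretical and concern a fixed latent dimension. Their constants come from compactness arguments and may be large, particularly for a nearly symmetric Bradley-Terry-Luce population. We have not given a data-driven choice of the tuning constants, and we do not claim that the last two terms of (4.2) are necessary.

## A Proof of Theorem 4.6

Since $\operatorname{err}\le1$, we may assume that $d$ exceeds any fixed constant. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. When $\phi$ is needed on all of $\mathbb R^r$, we multiply it by a smooth cutoff that is supported in $\mathbb B$ and equals one on the ball of radius $9/4$.

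Set $\kappa=r+a+1$. We use three lemmas, which are proved in §B.2 to §B.4.

**Lemma A.1** (Stability). For each $M_0$ there are $\delta_0,C>0$ with the following property. Let $\rho:\Omega\to\mathbb R^r$ and $\chi:\mathbb R^r\to\mathbb R^K$ have $C^3$ norms at most $M_0$, and suppose that

$$
\delta=\|\chi(\rho(v)-\rho(w))-\phi(v-w)\|_\mu\le\delta_0 .
$$

Then some invertible $G$ satisfies $\|G\|,\|G^{-1}\|\le C$ and $\|\rho(v)-\rho(w)-G(v-w)\|_\mu\le C\delta$.

**Lemma A.2** (Interpolation). Let $m\ge2$ and $\|g\|_{C^m(\Omega\times\Omega)}\le M_0$. Then

$$
\|g\|_{C^1}\le C\|g\|_\mu^{(m-1)/(m-1+\kappa)} .
$$

If $m\ge1+2\kappa A/\gamma$, then also $\|g\|_\mu\le C(\|g\|_d+d^{-A})$ and $\|g\|_d\le C(\|g\|_\mu+d^{-A})$. The constants may depend on $m$ and $M_0$.

**Lemma A.3** (Chart). Let $R$ be sufficiently large and $n\ge Cd\log d$. There is an event $\mathcal G$ of probability at least $1-d^{-A}$ on which there exist smooth maps $\xi:\mathbb R^r\to\mathbb R^R$ and $\Lambda:\mathbb R^R\to\mathbb R^r$ with $\Lambda\circ\xi=\mathrm{id}$ on $\Omega$. Their derivatives of each order are bounded by deterministic constants, and $\Lambda$ is supported in the ball of radius $2$. Moreover,

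$$
\widehat\varepsilon=\|\widehat\xi-\xi(v)\|_d+\|\widehat F-F\|_d+d^{-A}
\quad\text{satisfies}\quad \mathbb E[\widehat\varepsilon\,\mathbb 1_{\mathcal G}]\le C\varepsilon_n .
$$

Take $R\ge r$, an integer $m\ge1+2\kappa A/\gamma$, and $s\ge m+R$. Sobolev embedding then bounds the $C^m$ norms on $\mathcal C(M')$, and the exponent in Lemma A.2 is at least $1/2$. It suffices to prove that $\operatorname{err}\le C\widehat\varepsilon$ on $\mathcal G$. In doing so we may assume that $\widehat\varepsilon$ is below any fixed constant.

**Step 1: Small loss implies small error.** For $(\psi,\chi)\in\mathcal C(M')$, put

$$
\rho=\psi\circ\xi,\qquad \bar x(v,w)=\rho(v)-\rho(w),\qquad x^*(v,w)=v-w.
$$

All the maps involved are Lipschitz. Replacing $\widehat\xi_k$ by $\xi(v_k)$, and hence $x$ by $\bar x$, therefore changes each array below by at most $C\widehat\varepsilon$ in $\|\cdot\|_d$. In particular, Lemma A.2 gives $\|\chi(\bar x)-\phi(x^*)\|_\mu\le C(L+\widehat\varepsilon)$.

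If $L+\widehat\varepsilon$ is small, Lemmas A.1 and A.2 provide $G$ with

$$
\|G\|,\|G^{-1}\|\le C,\qquad \|\bar x-Gx^*\|_\mu+\|x-Gx^*\|_d\le C(L+\widehat\varepsilon). \tag{A.1}
$$

The mean squared difference of $d$ vectors over distinct pairs is at least their variance. The points $\psi(\widehat\xi_k)$ thus have error at most $\|G^{-1}x-x^*\|_d\le C(L+\widehat\varepsilon)$. It remains to find an iterate with $L\le C\widehat\varepsilon$.

**Step 2: The linearization is accurate.** Suppose that $L$ is small and $L\ge\widehat\varepsilon$. We claim that every feasible point of (3.2) satisfies

$$
\|\chi'(x')-\chi'(x)-D\chi(x)(x'-x)\|_d\le C(\widehat\varepsilon+L^{9/8}). \tag{A.2}
$$

By the constraint and Lemma A.2, both $\bar x'-\bar x$ and $(\chi'-\chi)(\bar x)$ are $O(L^{3/4})$ in $\|\cdot\|_d$ and in $\|\cdot\|_\mu$. Hence both are $O(L^{3/8})$ in $C^1$. Similarly, (A.1) gives $\sup_\Omega\|D\rho-G\|\le CL^{1/2}$, so $D\rho$ has a bounded inverse. The chain rule now shows that $\|D\chi'(\bar x)-D\chi(\bar x)\|\le CL^{3/8}$ everywhere on $\Omega\times\Omega$.

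With $\bar x,\bar x'$ in place of $x,x'$, Taylor's theorem bounds the expression in (A.2) pointwise by

$$
\big(\|D\chi'(\bar x)-D\chi(\bar x)\|+C|\bar x'-\bar x|\big)\,|\bar x'-\bar x|\le CL^{3/8}|\bar x'-\bar x| .
$$

This proves (A.2).

**Step 3: The loss contracts.** For invertible $G$, the pair $z_G=(G\Lambda,\ \phi\circ G^{-1})$ has loss at most $C\widehat\varepsilon$, and this loss does not depend on $G$. Choose $M$ so that $z_I\in\mathcal C(M)$. The initial loss then satisfies $L_0\le C(\widehat\varepsilon+\eta)$.

Let $C_1\ge1$ be the bound on $\|G\|$ and $\|G^{-1}\|$ in (A.1) for the smaller set $\mathcal C(M)$. Choose $M'\ge M$ so that $z_G\in\mathcal C(M')$ whenever $\|G\|,\|G^{-1}\|\le2C_1$. Finally, choose $\eta$ small.

Let $C_2\ge1$ be a large constant. Suppose that $L_0,\dots,L_t$ all exceed $C_2\widehat\varepsilon$ and that each step so far has at least halved the loss. Let $G_i$ be given by (A.1) at iterate $i$. The constraints in (3.2) yield

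$$
\|(G_t-G_0)x^*\|_d\le CL_0+\sum_{i<t}L_i^{3/4}\le CL_0^{3/4}.
$$

By Assumption 4.5, the empirical covariance of the items is bounded below. Thus $\|G_t-G_0\|\le CL_0^{3/4}\le1/(2C_1)$, which implies $z_{G_t}\in\mathcal C(M')$.

By (A.1), the left side of the constraint in (3.2), evaluated at $z_{G_t}$, is at most $CL_t\le L_t^{3/4}$. So $z_{G_t}$ is feasible. Applying (A.2) to it and to the minimizer gives

$$
L_{t+1}\le C(\widehat\varepsilon+L_t^{9/8})\le L_t/2 .
$$

The loss therefore halves until it is at most $C_2\widehat\varepsilon$. Since $L_0\le1$ and $\widehat\varepsilon\ge d^{-A}$, this occurs within $\lceil A\log_2d\rceil$ steps. Step 1 and Lemma A.3 complete the proof. $\square$

## B Proofs of Auxiliary Results

A rigid link has no invariant direction. By analyticity, this has the following consequence, which we use repeatedly:

$$
\text{for }e\ne0,\ \text{the map }x\mapsto D\phi(x)e\text{ does not vanish on any nonempty open subset of }\mathbb B. \tag{B.1}
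$$

Likewise, (4.1) holds on $\mathbb B$ as soon as it holds near the origin.

### B.1 Proof of Theorem 4.3

**Lemma B.1.** Let $\phi$ be analytic and rigid, and let $U\subset\Omega$ be nonempty, open and convex. If $X:U\to\mathbb R^r$ satisfies

$$
D\phi(v-w)\big(X(v)-X(w)\big)=0\qquad\text{for all }v,w\in U, \tag{B.2}
$$

then $X$ is affine.

*Proof.* Put $J(x)=D\phi(x)^\top D\phi(x)$. By (B.1) and the compactness of $\Omega$ and of the unit sphere, there are finitely many $w_i\in U$ such that $\sum_iJ(v-w_i)\succ0$ for all $v\in\Omega$. Equation (B.2) gives

$$
X(v)=\Big(\sum_iJ(v-w_i)\Big)^{-1}\sum_iJ(v-w_i)X(w_i).
$$

The solutions therefore form a finite-dimensional space $\mathcal K$ of analytic maps. Translating $v$ and $w$ together in (B.2) and differentiating shows that $\mathcal K$ is closed under the commuting operators $\partial_1,\dots,\partial_r$.

Suppose that one of them has a nonzero eigenvalue on the complexification of $\mathcal K$. Its eigenspace contains a joint eigenvector, which has the form $c\exp(\omega^\top v)$ with $c,\omega\in\mathbb C^r\setminus\{0\}$. Then $D\phi(x)c\,(\exp(\omega^\top x)-1)=0$ near the origin. The last factor has a nowhere dense zero set, so $D\phi(x)c=0$ near the origin. Taking real and imaginary parts contradicts (B.1).

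Hence every $\partial_i$ is nilpotent, and $\mathcal K$ consists of polynomials. If one had degree at least two, differentiation would produce $X\in\mathcal K$ of degree exactly two. Write its quadratic part as $Q(v,v)$ with $Q\ne0$ symmetric. Applying (B.2) to $\partial_eX$ gives (4.1), contrary to rigidity. $\square$

**Lemma B.2.** Let $\phi$ be analytic and rigid. If $\rho\in C^2$ and $\chi\in C^1$ solve (3.3), then $\rho$ is an invertible affine map.

*Proof.* Differentiating (3.3) in $v$ and in $w$ gives

$$
D\chi\,D\rho(v)=D\phi(v-w)=D\chi\,D\rho(w),
$$

where $D\chi$ is evaluated at $\rho(v)-\rho(w)$. By (B.1), $D\rho(v)$ is invertible for every $v$. Consequently $D\phi(v-w)\big(D\rho(v)^{-1}-D\rho(w)^{-1}\big)=0$.

Fix an interior point $v_0$. By Lemma B.1, each field $X_e(v)=D\rho(v)^{-1}D\rho(v_0)e$ is affine. Computing its derivative at $v_0$, we find

$$
X_e(v)=e+Q(v-v_0,e),\qquad Q=-D\rho(v_0)^{-1}D^2\rho(v_0).
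$$

The map $Q$ is symmetric, and (B.2) for $X_e$ is (4.1). Thus $Q=0$, each $X_e$ is constant, and so is $D\rho$. $\square$

If the population is rigid, apply Lemma B.2 to a rigid link and to the link of $\Pi'$ with the same summary. This proves that 1 implies 2.

Conversely, suppose that no link is rigid. The solution spaces of (4.1) are then nonzero subspaces of a finite-dimensional space. They are closed under finite intersections, because summaries can be concatenated and rescaled. One of minimal dimension is therefore contained in all the others, so a single $Q\ne0$ satisfies (4.1) for every link.

Let $\rho_t$ be the flow of $v\mapsto Q(v,v)$ for small $t$, and put $x_t=\rho_t(v)-\rho_t(w)$. For every link,

$$
\frac{\mathrm d}{\mathrm dt}\phi(x_t)=D\phi(x_t)\,Q\big(x_t,\ \rho_t(v)+\rho_t(w)\big)=0 .
$$

Hence $\bar P_{x_t}=\bar P_{v-w}$. However, $\rho_t(v)=v+tQ(v,v)+O(t^2)$ is not affine for small $t\ne0$. So 2 fails with $\Pi'=\Pi$. $\square$

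### B.2 Proof of Lemma A.1

We first treat the linearized equation.

**Lemma B.3.** There is $c>0$ such that, for every $\Delta\in L^2(\mu;\mathbb R^r)$ orthogonal to the affine maps and every measurable $H$,

$$
\big\|D\phi(v-w)(\Delta(v)-\Delta(w))-H(v-w)\big\|_\mu\ge c\|\Delta\|_\mu .
$$

*Proof.* Write $S\Delta=D\phi(v-w)(\Delta(v)-\Delta(w))$. Let $\mathcal E$ be conditional expectation given $v-w$ under $\mu\otimes\mu$. We must bound $\|(I-\mathcal E)S\Delta\|_\mu$ from below.

The operator $S^*S$ is the sum of a multiplication operator and an integral operator with bounded kernel. The multiplier at $v$ is at least $\int J(v-w)\mu(\mathrm dw)$, which is uniformly positive definite by (B.1) and continuity.

We next show that $\mathcal ES$ is compact. Let $q$ be the density of $v-w$. The operator $\Delta\mapsto\mathbb E[\Delta(v)\mid v-w=x]$ has kernel $p(v-x)/q(x)$ with respect to $\mu$. Its restriction to $\{q\ge t\}$ is therefore Hilbert-Schmidt. By Jensen's inequality, the remainder has squared norm at most $\|p\|_\infty\operatorname{vol}\{0<q<t\}$, which tends to zero with $t$. The same holds for $\Delta(w)$, and $D\phi$ is bounded.

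Thus $S^*(I-\mathcal E)S$ is a nonnegative compact perturbation of a uniformly positive definite operator. It is therefore bounded below on the orthogonal complement of its kernel.

Let $\Delta$ belong to the kernel. Then $D\phi(x)(\Delta(w+x)-\Delta(w))$ agrees almost everywhere with a function of $x$. Convolution in $w$ shows that the mollification $\Delta_t$ has the same property on the open convex set $\{v\in\Omega:\operatorname{dist}(v,\partial\Omega)>t\}$. Differentiating in $w$, we see that each $\partial_e\Delta_t$ satisfies (B.2) there.

By Lemma B.1, $\Delta_t$ is a polynomial of degree at most two. Equation (B.2) for $\partial_e\Delta_t$ says that its quadratic part satisfies (4.1), so this part vanishes. Letting $t\to0$ shows that $\Delta$ is affine. $\square$

Suppose now that Lemma A.1 fails. Then there are $(\rho_i,\chi_i)$ with residuals $\delta_i\to0$ that violate its conclusion with $C=i$. By the Arzelà-Ascoli theorem, a subsequence converges in $C^2$ on compact sets to a solution of (3.3). By Lemma B.2, the limit of $\rho_i$ is an invertible affine map.

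Let $G_iv+b_i$ be the $L^2(\mu)$ projection of $\rho_i$ onto the affine maps. For large $i$, both $G_i$ and $G_i^{-1}$ are bounded. Put

$$
\Delta_i(v)=G_i^{-1}(\rho_i(v)-b_i)-v,\qquad \widetilde\chi_i=\chi_i\circ G_i .
$$

Then $\Delta_i$ is orthogonal to the affine maps and tends to zero uniformly. Also $\widetilde\chi_i\to\phi$ in $C^1(\Omega-\Omega)$. By Taylor's theorem, the residual function equals

$$
(\widetilde\chi_i-\phi)(v-w)+S\Delta_i+o(1)\,|\Delta_i(v)-\Delta_i(w)|,
$$

with $o(1)$ uniform in $v,w$. Lemma B.3 gives $\delta_i\ge(c-o(1))\|\Delta_i\|_\mu$. The conclusion thus holds along the subsequence with a bounded constant, a contradiction. $\square$

### B.3 Proof of Lemma A.2

Fix a closed ball $O$ in the interior of $\Omega\times\Omega$. For $z\in\Omega\times\Omega$ and $h\in(0,1]$, the ball $O_h=z+h(O-z)$ lies in $\Omega\times\Omega$, at distance at least $ch$ from the boundary. It has volume $ch^{2r}$, and the density of $\mu\otimes\mu$ on it is at least $ch^{2a}$.

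On $O_h$, the Taylor polynomial of $g$ at $z$ of degree $m-1$ differs from $g$ by at most $Ch^m$. Rescaling, and using the equivalence of norms on polynomials of fixed degree, we obtain $|g(z)|+h\|Dg(z)\|\le C(h^{-r-a}\|g\|_\mu+h^m)$. Hence

$$
\|g\|_{C^1}\le C(h^{-\kappa}\|g\|_\mu+h^{m-1}). \tag{B.3}
$$

Optimizing over $h$ proves the first claim.

Removing the diagonal moves mass $1/d$, and $\gamma\le1/2$. The empirical law of the distinct pairs is therefore within $Cd^{-\gamma}$ of $\mu'\otimes\mu'$ in $W_2$. It follows that

$$
\big|\|g\|_d-\|g\|_{\mu'}\big|\le Cd^{-\gamma}\|g\|_{C^1}\le Cd^{-\gamma/2}\|g\|_\mu+Cd^{-A},
$$

where we used (B.3) with $h=d^{-\gamma/(2\kappa)}$. Since $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$ are equivalent, both remaining claims follow for large $d$. $\square$

### B.4 Proof of Lemma A.3

**The event.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $N_1\times N_2$ matrices of norm at most $b$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $\sigma^2$, then

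$$
\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(N_1+N_2)\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
$$

For $\widehat T_1-T$ we may take $b=2d/n'$ and $\sigma^2=d/n'$. Hence $\mathcal G=\{\|\widehat T_1-T\|\le R^{-1/2}\}$ has the required probability. We condition on the first part of the data and assume that $\mathcal G$ holds.

Let $\mathcal P$ be the projection onto the span of $h^1,\dots,h^R$. Since $T$ has Frobenius norm at most one, its $(R+1)$-th singular value is at most $R^{-1/2}$. Weyl's inequality gives $\|T(I-\mathcal P)\|\le3R^{-1/2}$.

**The embedding.** Put $a_v=(\phi(v-v_\ell))_{\ell\in[d]}$ and $\xi(v)=(a_v^\top h^i/d)_{i\le R}$. By Bessel's inequality, $|\xi|\le1$ on $\Omega$ and all derivatives of $\xi$ are bounded.

Consider the compact set of triples $(v,v',e)$ with $v,v'\in\Omega$, $|e|=1$ and $v-v'=|v-v'|e$. The $L^2(\mu)$ norm of

$$
w\mapsto\int_0^1D\phi\big(v'+t(v-v')-w\big)e\,\mathrm dt
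$$

is continuous on this set. It is positive by separation when $v\neq v'$, and by (B.1) when $v=v'$. These functions of $w$ are uniformly Lipschitz. Assumption 4.5 therefore gives $\|a_v-a_{v'}\|_d\ge2c_0|v-v'|$, with $c_0\in(0,1)$ independent of $R$.

Now let $\mathcal Ph=0$ and $|h|=\sqrt d$, and put $g(v)=a_v^\top h/d$. We have

$$
g(v_k)=(Th)_k+\phi(0)^\top h_k/d, \tag{B.4}
$$

so $\|g\|_d\le3R^{-1/2}+1/d$. The derivatives of $g$ are bounded independently of $R$, and hence $\|g\|_\mu\le C(R^{-1/2}+d^{-\gamma})$. By Lemma A.2, the Lipschitz constant of $g$ on $\Omega$ is at most $c_0$ when $R$ and $d$ are large. Taking the supremum over $h$ gives $\|(I-\mathcal P)(a_v-a_{v'})\|_d\le c_0|v-v'|$. Therefore

$$
|\xi(v)-\xi(v')|=\|\mathcal P(a_v-a_{v'})\|_d\ge c_0|v-v'|,\qquad v,v'\in\Omega. \tag{B.5}
$$

**The left inverse.** For $v_0\in\Omega$, let $N$ be the pseudoinverse of $D\xi(v_0)$. By (B.5) and continuity, $\|N\|\le1/c_0$ and $ND\xi(v_0)=I$. The inverse function theorem gives a constant $t\in(0,1)$ such that $N\xi$ is injective within distance $t$ of $v_0$. Its inverse is defined within distance $t/2$ of $N\xi(v_0)$, and has bounded derivatives of each order.

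The map $z\mapsto(N\xi)^{-1}(Nz)$ is thus defined for $|z-\xi(v_0)|<c_0t/2$. By (B.5), it sends every point $\xi(v)$ of this ball, with $v\in\Omega$, to $v$. A bounded number of the concentric balls of half the radius cover $\xi(\Omega)$. Combining the local maps with a smooth partition of unity gives $\Lambda$.

**The errors.** Before projection onto the unit ball, $\widehat\xi$ has variance at most $Rd/n'$ in $\|\cdot\|_d^2$. Identity (B.4) holds for every $h$, so the bias is at most $\sqrt R\,|\phi(0)|/d$. Projection only reduces the error.

Condition also on the second part of the data. The scalar polynomial arrays used for $\widehat F$ form a space of dimension at most $d$. In a basis $\{g_j\}$ orthonormal for $\|\cdot\|_d$, the coefficients of $\widehat F$ are sample averages of $\tau(y)g_j(k,\ell)$. Each has total variance at most $1/n'$, so the variance of $\widehat F$ is at most $d/n'$.

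For the bias, let $\Phi(z,z')=\phi(\Lambda(z)-\Lambda(z'))$. Then $F_{k\ell}=\Phi(\xi(v_k),\xi(v_\ell))$, and replacing $\xi(v)$ by $\widehat\xi$ costs at most $C\|\widehat\xi-\xi(v)\|_d$. By Jackson's theorem, a function of bounded $C^j$ norm on a cube is uniformly within $Cq^{-j}$ of a polynomial of degree less than $q$ in each coordinate. Taking $j\ge2RA$ makes this error at most $Cd^{-A}$. Adding the bounds proves the lemma. $\square$

### B.5 Proof of Proposition 4.4

We use a standard algebraic fact. If $H$ is invertible, $Q$ is symmetric and $x^\top HQ(x,e)\equiv0$, then $Q=0$. Indeed, $t(x,z,e)=x^\top HQ(z,e)$ is skew in its first two arguments and symmetric in its last two. Hence $t(x,z,e)=-t(e,x,z)$, and three applications give $t=-t$.

Taking the terms of degree two in $x$ in (4.1), we conclude that a link is rigid if one of its components has an invertible Hessian at the origin.

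**Part (a).** If $\Sigma c=0$ for some $c\ne0$, then $\bar P_x$ is invariant along $c$ and no link is rigid. Assume that $\Sigma\succ0$.

Suppose first that $f$ has at least three support points. The Hessian at zero of the component of $\phi$ associated with an interval $I$ is

$$
\Sigma\int_I\big\{(y-b_f'(0))^2-b_f''(0)\big\}f(\mathrm dy).
$$

The integrand has at most two zeros, so it cannot integrate to zero on all three intervals. Thus $\phi$ is rigid.

For $x\ne0$, the density $y\mapsto\mathbb E\exp\{y\langle u,x\rangle-b_f(\langle u,x\rangle)\}$ of $\bar P_x$ with respect to $f$ is strictly convex. It cannot have average one on all three intervals, so $\phi(x)\ne\phi(0)$. Evaluating $\phi(v-\cdot)$ and $\phi(v'-\cdot)$ at $v'$ proves separation.

If $f$ has two support points, then, up to an affine change of its values, $\phi(x)=\mathbb E\,\sigma(\beta+\lambda\langle u,x\rangle)$. Here $\sigma$ is the logistic function and $\lambda>0$. When $f$ is not uniform, $\beta\ne0$ and the Hessian $\lambda^2\sigma''(\beta)\Sigma$ is invertible.

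For every $\beta$, including zero, rigidity of this link implies separation. Otherwise analytic continuation gives a period $c\neq0$ on $\mathbb R^r$. Dominated convergence then yields

$$
\phi(x)=\lim_{j\to\infty}\phi(x+jc)=\mathbb P(\langle u,c\rangle>0)+\mathbb E\big[\sigma(\beta+\lambda\langle u,x\rangle)\mathbb 1\{\langle u,c\rangle=0\}\big].
$$

The right side is invariant along $c$, contrary to rigidity.

**Part (b).** The function $\phi(x)=\int\tanh(\langle u,x\rangle/2)\,\mathrm d\Pi^{\rm odd}$ determines $\bar P_x$. It is invariant along every null vector of $\Sigma_{\rm odd}$, which proves necessity.

Let $\Sigma_{\rm odd}\succ0$, let $Q$ satisfy (4.1), and put $N=Q(\cdot,e)$. Then $\phi(\exp(tN)x)=\phi(x)$ on $\mathbb R^r$. All odd Taylor coefficients of $\tanh$ are nonzero, so $u\mapsto\exp(tN^\top)u$ preserves all odd moments of $\Pi^{\rm odd}$. The even moments vanish.

A compactly supported signed measure is determined by its moments. This invertible map therefore preserves $\Pi^{\rm odd}$, and hence $|\Pi^{\rm odd}|$. Differentiating the second moments of $|\Pi^{\rm odd}|$ at $t=0$ gives $x^\top\Sigma_{\rm odd}Q(x,e)=0$, so $Q=0$. Separation was proved above.

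**Part (c).** For a symmetric $f$ and $\tau(y)=\tanh|y|$,

$$
\int\tau\,\mathrm dP_{\theta,f}-\int\tau\,\mathrm df=\frac{\operatorname{Cov}_f(\tau,\cosh\theta y)}{\int\cosh(\theta y)f(\mathrm dy)}\ge0 .
$$

If $|y|$ is not constant, this is positive for $\theta\neq0$, and its second derivative at zero is $\operatorname{Cov}_f(\tau,y^2)>0$. Averaging over users shows that $\phi$ has a positive definite Hessian at zero and that $\phi(x)>\phi(0)$ for $x\ne0$. Thus $\phi$ is rigid and separating. $\square$

### B.6 Proof of Theorem 4.7

Any probability measure on the unit ball is within $CN^{-1/(r+2)}$, in $W_2$, of the empirical law of some $N$ points of its support. To see this, round the masses of a grid of mesh $N^{-1/(r+2)}$ to multiples of $1/N$.

Let $d'=\lfloor d/4\rfloor$. Choose $d-2d'$ anchor items approximating $\mu$. Choose also points $z_1,\dots,z_{d'}$ approximating the uniform law on a small closed ball in the interior of $\Omega$. For $\omega\in\{\pm1\}^{d'}$, place the $i$-th remaining pair of items at $z_i+h\omega_ie_1$ and $z_i-h\omega_ie_1$, where $h=c_0\sqrt{d/n}$ and $c_0$ is small.

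Call this item set $V^\omega$. Its empirical law does not depend on $\omega$, and it satisfies Assumption 4.5 when $B$ is large. By the Varshamov-Gilbert bound (Tsybakov, 2009), there is a set $\mathcal W$ of at least $2^{d'/8}$ sign vectors at mutual Hamming distance at least $d'/8$.

For distinct $\omega,\omega'\in\mathcal W$, let $t=(V^\omega-V^{\omega'})e_1/h$. This vector vanishes on the anchors and has $\|t\|_d\ge c$. The anchors have covariance bounded below. Hence every combination of $\mathbf 1$, the columns of $V^\omega$, and $t$ with a unit coefficient vector has norm at least $c$.

There are $r+2$ coefficients, so one such combination is orthogonal to the span of $\mathbf 1$ and the columns of $\widehat V$. Its distance from that span is at most $2\{\operatorname{err}(\widehat V,V^\omega)+\operatorname{err}(\widehat V,V^{\omega'})\}/h$. Therefore

$$
\operatorname{err}(\widehat V,V^\omega)+\operatorname{err}(\widehat V,V^{\omega'})\ge ch . \tag{B.6}
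$$

Assumption 4.1 bounds $b_f''$ uniformly on $[-2\alpha,2\alpha]$. Even with the users revealed, the Kullback-Leibler divergence between any two of these data laws is at most $Cnh^2=Cc_0^2d$. By Fano's inequality, every test among them has average error probability at least

$$
1-\frac{Cc_0^2d+\log2}{\log|\mathcal W|}\ge\frac12 .
$$

Together with (B.6), this proves the theorem. $\square$

### B.7 Proof of Corollary 4.8

Let $\pi$ be the orthogonal projection onto the range $W$ of $\Sigma_{\rm odd}$. The measure $\Pi^{\rm odd}$ is supported on $W$. Hence $\phi(x)=\phi(\pi x)$ and $\mathbb Eu=\int u\,\mathrm d\Pi^{\rm odd}\in W$, which settles the case $r'=0$.

Otherwise, projecting all items and preferences onto $W$ changes neither the law of the data nor $\bar\theta$. The projected population has the same odd part, so it is rigid and separating on $W$ by Proposition 4.4(b).

Assumption 4.5 is also preserved, and only the lower bound on the density needs checking. Let $z\in\pi\Omega$ be at distance $t$ from the boundary. By convexity, $\Omega$ contains a ball of radius $ct$ whose center projects to $z$. The projected density at $z$ is therefore at least $ct^{a+r}$. We may thus assume that $W=\mathbb R^r$.

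On $\mathcal G$, and for small $\widehat\varepsilon$, the proof in §A gives a bounded matrix $G$ such that the output satisfies

$$
\|x-Gx^*\|_d+\|\widehat\chi(Gx^*)-\phi(x^*)\|_d\le C\widehat\varepsilon .
$$

Choose $m$, and hence $s$, so large that the exponent in Lemma A.2 is at least $\zeta$. Evaluating the derivative of the second function at $v=w$ gives $\|D\widehat\chi(0)G-D\phi(0)\|\le C\widehat\varepsilon^{\,\zeta}$.

Since $\bar\theta_k=2D\phi(0)v_k$, it follows that $\min_b\|\widehat\theta-\bar\theta-b\|_d\le C\widehat\varepsilon^{\,\zeta}$. In all other cases this error is bounded by a constant. Lemma A.3, Jensen's inequality and $\phi(0)=0$ finish the proof. $\square$
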